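# LATTICE DECOMPOSITIONS ACROSS LINEAR COORDINATE FRAMES: THE MEET THEOREM AND THE EXISTENCE PROBLEM FOR OPTIMAL SOURCE–INTERACTION DESCRIPTIONS

Claude

*Autonomous unpublished manuscript*

## ABSTRACT

ICA and graphical models both describe a density by a factorization, but they need not use the same coordinates. Lin proved that two additive decompositions of a function in one frame refine to their meet, and asked whether an optimal description survives linear changes of frame. We extend the meet theorem to decompositions along arbitrary subspaces. For locally integrable summands it holds with polynomial coefficients. For two frames, their degree is at most the number of axes in which the frames differ, and at most the sum of the two interaction orders. Both bounds are attained. For a positive density on $\mathbb R^n$ whose logarithm is locally Lipschitz with gradient $o(|x|)$, no coefficients are needed, and the density factors over a unique finest family of subspaces. A finest family can fail to exist if the gradient is only $O(|x|)$, or if each family is required to lie in a frame.

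## 1. INTRODUCTION

Independent component analysis looks for coordinates in which a density is a product of one-dimensional factors. A graphical model keeps the coordinates and lets the factors overlap. A model of dependent sources must choose both, and one density may be fitted exactly by different sources with different interactions. Is there then a description that refines both? Is there a finest one?

Lin [1] settled these questions in a fixed frame. Let $\mathcal F_A$ be the class of sums of functions of the sets of variables in an antichain $A$. Theorem 5.4 of [1] gives

$$\mathcal F_A\cap\mathcal F_B=\mathcal F_{A\wedge B},\tag{1}$$

and it follows that every function has an optimal antichain. For different frames, Lin treated two independent pairs in a plane and left the existence of an optimal source–interaction description open.

The fixed-frame theory was developed further by Kuo, Sloan, Wasilkowski and Woźniakowski [2]. Sergeant-Perthuis [3] showed that, over a well-founded poset, (1) is equivalent to the existence of an interaction decomposition. Across frames, uniqueness up to the usual ambiguities is known for independent scalar sources (Comon [4]), for independent subspaces with finite covariance (Gutch and Theis [5]), and for sums of ridge functions (Pinkus [6]). In these models the subspaces do not overlap. Ba, Melnyk, Wald and Steidl [7] search for sparse overlapping decompositions under rotations, and prove uniqueness at the level of the finest diagonal blocks. The closest general result is Proposition 1.5 of Tao and Ziegler [8]. It shows that a function with both decompositions satisfies difference equations of order $|A||B|$, but it does not decompose the function. Austin [9] studies such equations on compact groups.

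In this paper the members of an antichain are arbitrary subspaces of linear forms. For locally integrable summands we compute $\mathcal F_A\cap\mathcal F_B$ exactly. Its elements decompose along $A\wedge B$ with polynomial coefficients of explicitly bounded degree, and in a common frame the bound is zero, which is (1). Allowing such coefficients, every locally integrable $f$ has an optimal antichain $A_f$. If $f$ is the logarithm of a positive density and has sublinear gradient, the coefficients can be removed, so that Lin's theorem and its corollary hold over all subspace antichains. Without the growth condition we give a criterion for an exact optimum to exist, and a smooth density that has none.

Three ideas are borrowed. The elimination over flats in Theorem 4.3 is modeled on a decomposition of lattice functions by De Concini, Procesi and Vergne [10, Theorem 3.8], and uses a classical fact about the Dahmen–Micchelli spaces of box spline theory [11]. Lemma 4.5 adapts an argument of Conca and Herzog [12, Lemma 3.2]; see also Derksen and Sidman [13]. The averaging in Theorem 5.6 is related to the Beurling–Pollard argument in spectral synthesis. For $C^\infty$ functions, the meet theorem with an unspecified degree could also be deduced from Ehrenpreis's fundamental principle [14], which we do not use.

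Sections two and three set up the function classes and their lattice. Section four constructs one decomposition that is adapted to several antichains at once. The main results are in section five. Section six contains the examples that show their sharpness.

## 2. DECOMPOSITIONS ALONG SUBSPACES

Let $V=\mathbb R^n$, with dual space $V^*$. Annihilators of subspaces are marked by $\perp$, and spans by angle brackets. Fix a regularity class $\mathcal X$. It is either $L^1_{\rm loc}$, with equality almost everywhere, or $C^m$ for some $0\le m\le\infty$. Derivatives are taken in the sense of distributions. Let $\mathcal P_d$ be the space of polynomials of degree at most $d$. A product of two function spaces means the span of the products of their elements.

**Definition 2.1** *For a subspace $U\subseteq V^*$ with basis $u_1,\dots,u_j$, let $\mathcal F_U$ consist of the functions $\alpha(u_1,\dots,u_j)$ with $\alpha$ of class $\mathcal X$. For a finite set $A$ of subspaces put*

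$$\mathcal F_U^d=\mathcal P_d\cdot\mathcal F_U,\qquad \mathcal F_A^d=\sum_{U\in A}\mathcal F_U^d,\qquad \mathcal F_A=\mathcal F_A^0,\qquad \mathcal F_A^\infty=\bigcup_{d\ge0}\mathcal F_A^d .$$

*Let $\Pi_A^d$ be the span of the polynomials that lie in one of the spaces $\mathcal F_U^d$, $U\in A$, and let $\Pi_A=\Pi_A^0$. Empty sums are zero.*

For a positive density $p$, the statement $\log p\in\mathcal F_A$ says that $p$ is a product with one factor for each $U\in A$.

Let $R$ be the polynomial ring of constant coefficient differential operators on $V$. For a subspace $L\subseteq V$, the derivatives $\partial_v$ with $v\in L$ generate a subring $R_L$ and an ideal $(L)$ of $R$. We use two standard facts.

**(F1)** Write $V=M\oplus L$, with points $(x,z)$. A distribution $g$ killed by $(L)^{d+1}$ is a finite sum $\sum_i p_i(z)c_i(x)$, where the $p_i$ are linearly independent polynomials of degree at most $d$. If the $\phi_i$ are test functions on $L$ dual to the $p_i$, then $c_i=\int g(\cdot,z)\phi_i(z)\,dz$. In particular, $\mathcal F_U^d$ is the set of functions in $\mathcal X$ killed by $(U^\perp)^{d+1}$.

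**(F2)** Let $J_1,\dots,J_l$ be homogeneous ideals of $R_L$. A polynomial on $L$ killed by $\bigcap J_i$ is a sum of polynomials each killed by one $J_i$. Indeed, the pairing $(Q,p)\mapsto(Qp)(0)$ is perfect in each degree, and a polynomial is killed by an ideal exactly when it is orthogonal to it.

By (F1), the class $\mathcal F_A^s$ is killed by the homogeneous ideal

$$I_s(A)=\bigcap_{U\in A}(U^\perp)^{s+1},\qquad\text{where } I_s(\emptyset)=R.$$

## 3. LATTICE OF SUBSPACE ANTICHAINS

**Definition 3.1** *An antichain is a finite nonempty set of subspaces of $V^*$, none containing another. Its support $\operatorname{supp}A$ is the union of its members. We write $A\le B$ if every member of $A$ lies in a member of $B$. The meet $A\wedge B$ consists of the maximal subspaces among the $U\cap W$ with $U\in A$, $W\in B$. The join consists of the maximal members of $A\cup B$.*

If $A\le B$, then $\mathcal F_A^d\subseteq\mathcal F_B^d$. The largest antichain is $\{V^*\}$, which imposes no condition.

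**Lemma 3.2** *We have $A\le B$ if and only if $\operatorname{supp}A\subseteq\operatorname{supp}B$. There is no infinite strictly decreasing sequence of antichains.*

*Proof.* A real vector space is not a finite union of proper subspaces, which gives the first claim. Supports are algebraic sets, so the second follows from the Hilbert basis theorem. ∎

A *frame* is a basis $e_1,\dots,e_n$ of $V$, with dual coordinates $x_1,\dots,x_n$ and axes $\mathbb Re_i$. A *frame antichain* is one whose members are all spanned by coordinates of a single frame. These are the antichains of [1]. The *order* of $A$ is $\max_{U\in A}\dim U$.

**Definition 3.3** *The width $w(A)$ of a frame antichain is the smaller of its order and $|A|-1$. For any other antichain, $w(A)=|A|-1$.*

**Definition 3.4** *Let $E$ be a finite list of nonzero vectors of $V$, with repetitions allowed. Its nullity is $\nu(E)=|E|-\dim\langle E\rangle$. The list carries $A$ if every $U^\perp$, $U\in A$, is spanned by vectors of $E$. It carries $A$ with multiplicity $m$ if these vectors can be chosen to occur at least $m$ times each. Let $\nu(A,B)$ be the least nullity of a list carrying both $A$ and $B$.*

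The nullity is the dimension of the space of linear relations in the list, so passing to a sublist cannot increase it. Suppose $A$ and $B$ belong to two frames that share $n-j$ axes. The first basis together with the $j$ new vectors of the second carries both, so $\nu(A,B)\le j\le n$.

## 4. BUILDING BLOCKS OF THE DECOMPOSITION

Fix a list $E$. A *flat* is a subspace spanned by a sublist, possibly the empty one. We write $E\cap L$ and $E\setminus L$ for the sublists inside and outside $L$. For a sublist $S$ let $\partial_S=\prod_{e\in S}\partial_e$.

The first lemma is the classical degree bound for Dahmen–Micchelli spaces. We include its proof.

**Lemma 4.1** *For a flat $L$, let $\mathfrak b_L$ be the ideal of $R_L$ generated by the operators $\partial_{(E\cap L)\setminus K}$, where $K\subsetneq L$ is a flat. Then $\mathfrak b_L$ contains every homogeneous element of $R_L$ of degree greater than $\nu(E)$.*

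*Proof.* Call a sublist $S$ of $E\cap L$ short if the remaining vectors of $E\cap L$ span $L$. If $S$ is not short, they span a flat $K\subsetneq L$. Then $S$ contains $(E\cap L)\setminus K$, so $\partial_S\in\mathfrak b_L$.

If $S$ is short and $v\in L$, expand $v$ in the remaining vectors. This writes $\partial_v\partial_S$ as a combination of operators $\partial_{S'}$ with $|S'|=|S|+1$. Starting from the empty sublist, we find that the degree $j$ part of $R_L/\mathfrak b_L$ is spanned by the $\partial_S$ with $S$ short and $|S|=j$. A short sublist has at most $\nu(E\cap L)\le\nu(E)$ elements. ∎

**Lemma 4.2** *Let $V=M\oplus L$, let $e_1,\dots,e_t\notin L$, and let $r\in\mathcal X$. Suppose that $g=\partial_{e_1}\cdots\partial_{e_t}r$ is killed by $(L)^{d+1}$. Let $D$ be the space of polynomials on $L$ that are killed by every $Q\in R_L$ with $Qg=0$. Then the elements of $D$ have degree at most $d$, and*

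$$g=\partial_{e_1}\cdots\partial_{e_t}u\quad\text{for some }u\in D\otimes\mathcal X(M).$$

*Proof.* The degree bound is immediate, and $D$ is closed under differentiation. By (F1), write $g=\sum_i p_i(z)c_i(x)$ with as few terms as possible. Both families are then linearly independent. Hence $Qg=0$ with $Q\in R_L$ forces $Qp_i=0$, so $p_i\in D$.

Write $e_j=a_j+b_j$ with $0\ne a_j\in M$ and $b_j\in L$, and put

$$Y_j=\partial_{a_1}\cdots\partial_{a_j}\mathcal X(M),\qquad Y_0=\mathcal X(M).$$

Integration along $a_j$ from a transversal hyperplane preserves $\mathcal X(M)$, so $\mathcal X(M)\subseteq\partial_{a_j}\mathcal X(M)$. It follows that $Y_{j-1}\subseteq Y_j$, and that $Y_t$ contains $\big(\prod_{j\in S}\partial_{a_j}\big)\mathcal X(M)$ for every $S\subseteq\{1,\dots,t\}$. Integration by parts in (F1) gives

$$c_i=\sum_S\pm\Big(\prod_{j\in S}\partial_{a_j}\Big)\int r(\cdot,z)\,\Big(\prod_{j\notin S}\partial_{b_j}\Big)\phi_i(z)\,dz .$$

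The integrals belong to $\mathcal X(M)$. Thus $g\in D\otimes Y_t$.

It remains to show that $D\otimes Y_j\subseteq\partial_{e_j}(D\otimes Y_{j-1})$ for each $j$. For $p\in D$ and $c\in Y_{j-1}$,

$$p\,\partial_{a_j}c=\partial_{e_j}(pc)-(\partial_{b_j}p)\,c .$$

The last term lies in $D\otimes Y_j$ and has lower degree in $z$. Induction on that degree completes the proof. ∎

For an antichain $A$ and a flat $L$, let

$$A_L=\{U\in A:\ U^\perp\subseteq L\}=\{U\in A:\ L^\perp\subseteq U\}.$$

This set may be empty. The next theorem plays the role of the anchored decomposition of [1, 2] when the directions are linearly dependent.

**Theorem 4.3** *Every $f\in\mathcal X$ can be written as a sum over the flats of $E$,*

$$f=\sum_L f_L,\qquad f_L\in D_L\cdot\mathcal F_{L^\perp},$$

*where the subspaces $D_L\subseteq\mathcal P_{\nu(E)}$ have the following property. Whenever $E$ carries an antichain $A$ with multiplicity $s+1$ and $I_s(A)f=0$, we have*

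$$D_L\subseteq\Pi^s_{A_L}\quad\text{and}\quad f_L\in\mathcal F^s_{A_L}\qquad\text{for every flat }L.$$

*The decomposition does not depend on $A$ or $s$.*

*Proof.* We treat the flats in order of nondecreasing dimension. Let $r$ be $f$ minus the terms constructed so far. We maintain the condition

$$\partial_{E\setminus K}\,r=0\quad\text{for every flat }K\text{ already treated.}\tag{2}$$

Let $L$ be the next flat, and put $g=\partial_{E\setminus L}\,r$. For a flat $K\subsetneq L$ we have $\partial_{(E\cap L)\setminus K}\,g=\partial_{E\setminus K}\,r=0$. So $g$ is killed by $\mathfrak b_L$, and hence by $(L)^{\nu(E)+1}$.

Choose a complement $M$ of $L$. Lemma 4.2 gives a space $D_L$ and a function $f_L\in D_L\otimes\mathcal X(M)$ with $\partial_{E\setminus L}f_L=g$. As spaces of functions on $V$, we have $D_L\subseteq\mathcal P_{\nu(E)}$ and $\mathcal X(M)=\mathcal F_{L^\perp}$. Every element of $R_L$ that kills $g$ also kills $f_L$. In particular $\mathfrak b_Lf_L=0$.

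The new remainder $r-f_L$ satisfies (2) for $L$. An earlier flat $K$ does not contain $L$, so $K'=\langle E\cap K\cap L\rangle$ is a flat properly contained in $L$. The operator $\partial_{E\setminus K}$ is a multiple of $\partial_{(E\cap L)\setminus K'}\in\mathfrak b_L$, so it kills $f_L$. Thus (2) is preserved. For the last flat $\langle E\rangle$, the operator in (2) is the identity. The final remainder is therefore zero.

Now let $A$ and $s$ be as in the statement, and argue by induction along the same order. The terms before $f_L$ lie in $\mathcal F_A^s$, so $I_s(A)r=0$. If $U\in A\setminus A_L$, one of the vectors chosen to span $U^\perp$ lies outside $L$, and it occurs at least $s+1$ times. Hence $\partial_{E\setminus L}\in(U^\perp)^{s+1}$. It follows that

$$I_s(A_L)\,\partial_{E\setminus L}\subseteq I_s(A),$$

so $I_s(A_L)$ kills $g$. Therefore $D_L$ is killed by the intersection, over $U\in A_L$, of the ideals $(U^\perp)^{s+1}\cap R_L$. Each of these contains generators of $(U^\perp)^{s+1}$, since $U^\perp\subseteq L$. By (F2) and (F1), $D_L\subseteq\Pi^s_{A_L}$. If $A_L$ is empty, this says that $g=0$ and $D_L=0$. Finally, $\mathcal F_{L^\perp}\subseteq\mathcal F_U$ for $U\in A_L$, so $f_L\in\mathcal F^s_{A_L}$. ∎

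Every antichain is carried by some list with any prescribed multiplicity. This gives a test for membership.

**Corollary 4.4** *A function $f\in\mathcal X$ lies in $\mathcal F_A^s$ if and only if $I_s(A)f=0$.*

The last lemma will supply a degree bound that does not involve the dimension. Its proof follows that of [12, Lemma 3.2], which treats a single product of ideals.

**Lemma 4.5** *Let $P_i$, $i\in N$, be finitely many ideals generated by linear forms in a polynomial ring over $\mathbb R$ or $\mathbb C$. Let $\Sigma$ be a family of subsets of $N$, closed under taking subsets, whose members have at most $\rho$ elements. Put*

$$J(\Sigma)=\sum_{\tau\subseteq N,\ \tau\notin\Sigma}\ \prod_{i\in\tau}P_i,\qquad I_\rho(\Sigma)=\bigcap_{\sigma\in\Sigma}\Big(\sum_{i\in N\setminus\sigma}P_i\Big)^{\rho+1}.$$

*Then $I_\rho(\Sigma)\subseteq J(\Sigma)$.*

*Proof.* If $\Sigma$ is empty, $J(\Sigma)$ is the whole ring and all assertions below are trivial. So assume $\emptyset\in\Sigma$ and $\rho\ge0$. For $i\in N$ let $\Sigma_i=\{\sigma\subseteq N\setminus\{i\}:\sigma\cup\{i\}\in\Sigma\}$. This is a family on $N\setminus\{i\}$ whose members have at most $\rho-1$ elements. Directly from the definitions,

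$$P_i\,J(\Sigma_i)\subseteq J(\Sigma)\subseteq J(\Sigma_i),\qquad I_\rho(\Sigma)\subseteq I_{\rho-1}(\Sigma_i).\tag{3}$$

Write $J=J(\Sigma)$, let $\mathfrak m$ be the ideal generated by all the variables, and let $J^{\rm sat}=\{Q:\mathfrak m^tQ\subseteq J\text{ for some }t\}$.

*Step 1. A homogeneous $Q\in J^{\rm sat}$ of degree greater than $\rho$ lies in $J$.*

We induct on $|N|$ plus the number of variables. With no variables, $Q=0$. If $\sum P_i\ne\mathfrak m$, a linear form outside $\sum P_i$ is a nonzerodivisor modulo $J$, so $J^{\rm sat}=J$.

Suppose $\sum P_i=\mathfrak m$. By prime avoidance there is a linear form $z\neq0$ such that multiplication by $z$ is injective modulo $J^{\rm sat}$. The induction hypothesis in the ring modulo $z$ gives $Q=Q_0+zQ_1$, where $Q_0\in J$ and $Q_1$ is homogeneous of degree greater than $\rho-1$. By the choice of $z$, we have $Q_1\in J^{\rm sat}\subseteq J(\Sigma_i)^{\rm sat}$ for every $i$. By induction $Q_1\in J(\Sigma_i)$, and so $P_iQ_1\subseteq J$ by (3). Since $z\in\sum P_i$, we get $zQ_1\in J$ and $Q\in J$.

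*Step 2. The inclusion.*

We induct on $|N|$. Both ideals are extended from the subring generated by the linear forms in the $P_i$, so we may assume $\sum P_i=\mathfrak m$. Let $Q\in I_\rho(\Sigma)$ be nonzero and homogeneous. Taking $\sigma=\emptyset$ shows that $\deg Q>\rho$. By (3) and induction, $P_iQ\subseteq J$ for every $i$. Thus $Q\in J^{\rm sat}$, and Step 1 applies. ∎

## 5. FUNCTIONAL DECOMPOSITION ACROSS FRAMES

We can now combine two decompositions that share no frame.

**Theorem 5.1** *Let $A$ and $B$ be antichains of subspaces, and let all summands be of class $\mathcal X$.*

*(i) If $E$ carries $A$ and $B$, then, with $L$ running over the flats of $E$,*

$$\mathcal F_A\cap\mathcal F_B=\sum_L\big(\mathcal P_{\nu(E)}\cap\Pi_{A_L}\cap\Pi_{B_L}\big)\cdot\mathcal F_{L^\perp}.$$

*(ii) With $d=\min\{\nu(A,B),\ w(A)+w(B)\}$,*

$$\mathcal F_{A\wedge B}\ \subseteq\ \mathcal F_A\cap\mathcal F_B\ \subseteq\ \mathcal F^{\,d}_{A\wedge B}.$$

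*(iii) $\mathcal F_A^\infty\cap\mathcal F_B^\infty=\mathcal F_{A\wedge B}^\infty$.*

In a common frame $\nu(A,B)=0$, and (ii) is Lin's identity (1) for the class $\mathcal X$. In general, (i) reduces the computation of the intersection to finite-dimensional linear algebra.

*Proof.* In (i), the inclusion from left to right is Theorem 4.3 with $s=0$, applied to $A$ and $B$ at once. The reverse inclusion holds because $L^\perp$ lies in every member of $A_L$ and of $B_L$.

A term in (i) can be nonzero only if $A_L$ and $B_L$ are both nonempty. Then $L^\perp\subseteq U\cap W$ for some $U\in A$ and $W\in B$, and the term lies in $\mathcal F^{\nu(E)}_{U\cap W}$. This proves the bound $\nu(A,B)$ in (ii). The first inclusion in (ii), and the inclusion from right to left in (iii), follow from monotonicity.

For the remaining claims, fix $s\ge0$. We attach to $A$ subspaces $H_i\subseteq V$, $i\in N_A$, and a family $\Sigma_A$ of subsets of $N_A$, closed under taking subsets, with two properties:

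* (a) If $\sigma\in\Sigma_A$, then $\sum_{i\notin\sigma}H_i$ contains $U^\perp$ for some $U\in A$.
* (b) If $\tau\notin\Sigma_A$ and $U\in A$, then $H_i\subseteq U^\perp$ for at least $s+1$ indices $i\in\tau$.

One choice is to list each $U^\perp$ exactly $s+1$ times, and to let $\Sigma_A$ consist of all proper subsets. Its members have at most $(s+1)|A|-1$ elements. For a frame antichain and $s=0$ there is a second choice. Take $H_i=\mathbb Re_i$, and put $\sigma$ in $\Sigma_A$ when some member of $A$ contains all $x_i$ with $i\in\sigma$. So for $s=0$ we can ensure that the members of $\Sigma_A$ have at most $w(A)$ elements.

Do the same for $B$ on a disjoint index set. Let $\Sigma$ consist of the unions of a member of $\Sigma_A$ with a member of $\Sigma_B$, and let $\rho$ be the largest size of such a union. Take $P_i=(H_i)$.

A set outside $\Sigma$ contains a subset of $N_A$ outside $\Sigma_A$, or a subset of $N_B$ outside $\Sigma_B$. By (b), $J(\Sigma)$ therefore kills $\mathcal F_A^s\cap\mathcal F_B^s$. By (a), for each $\sigma\in\Sigma$ the space $\sum_{i\notin\sigma}H_i$ contains some $U^\perp+W^\perp=(U\cap W)^\perp$. It thus contains $Z^\perp$ for some $Z\in A\wedge B$. With Lemma 4.5 this gives

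$$I_\rho(A\wedge B)\subseteq I_\rho(\Sigma)\subseteq J(\Sigma).\tag{4}$$

By Corollary 4.4, $\mathcal F_A^s\cap\mathcal F_B^s\subseteq\mathcal F^\rho_{A\wedge B}$. This proves (iii). For $s=0$ we have $\rho\le w(A)+w(B)$, which completes (ii). ∎

Lin makes no regularity assumption. In that generality ordinary polynomials cannot suffice, because of the discontinuous solutions of $\alpha(x)+\alpha(y)=\alpha(x+y)$. The width bound survives if degree is measured by differences.

Let $\Delta_hg(x)=g(x+h)-g(x)$. Let $\mathcal G_U^d$ be the set of all functions $V\to\mathbb R$ killed by every product of $d+1$ operators $\Delta_h$ with $h\in U^\perp$. Form $\mathcal G_A^d$ and $\mathcal G_A^\infty$ as before. Thus $\mathcal G_A^0$ consists of the sums of arbitrary functions of the members of $A$.

**Theorem 5.2** *For all antichains $A$ and $B$,*

$$\mathcal G_A^0\cap\mathcal G_B^0\subseteq\mathcal G_{A\wedge B}^{\,w(A)+w(B)},\qquad \mathcal G_A^\infty\cap\mathcal G_B^\infty=\mathcal G_{A\wedge B}^\infty .$$

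*Proof.* We work with complex functions and take real parts at the end. Replace $R$ by the group algebra of the discrete group $V$, acting by translations. Let $(H)$ now be the ideal generated by the $\Delta_h$, $h\in H$. We still have $(H)+(H')=(H+H')$. Functions on $V$ form the full dual of the group algebra under the pairing $(Q,g)\mapsto(Qg)(0)$. Hence a function killed by a finite intersection of ideals is a sum of functions each killed by one of them. This replaces Corollary 4.4. To repeat the argument leading to (4), we only need Lemma 4.5 for the new ideals $P_i=(H_i)$.

Membership of a given element in $I_\rho(\Sigma)$ involves finitely many translations. We may therefore replace $V$ by a finitely generated subgroup $G\cong\mathbb Z^m$, and $H_i$ by $H_i\cap G$. The algebra is then a Laurent polynomial ring, and an inclusion of ideals can be checked in the completions at its maximal ideals.

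A maximal ideal corresponds to a homomorphism $\chi:G\to\mathbb C^\times$. The completion is $\mathbb C[[t_1,\dots,t_m]]$, in which $\Delta_h=\chi(h)e^{h\cdot t}-1$. Let $F$ be the set of indices $i$ for which $\chi$ is nontrivial on $H_i\cap G$. For $i\in F$, the ideal $P_i$ becomes the unit ideal. For $i\notin F$, it is generated by the linear forms $h\cdot t$ with $h\in H_i\cap G$.

By flatness, $I_\rho(\Sigma)$ and $J(\Sigma)$ thus become the extensions of the corresponding ideals of $\mathbb C[t_1,\dots,t_m]$ for the family $\{\sigma\subseteq N\setminus F:\sigma\cup F\in\Sigma\}$. Lemma 4.5 gives the inclusion. ∎

**Corollary 5.3** *For every $f\in\mathcal X$ there is a unique antichain $A_f$ such that*

$$f\in\mathcal F_A^\infty\iff A\ge A_f .$$

*The same statement holds for arbitrary functions and the classes $\mathcal G_A^\infty$.*

*Proof.* The set of antichains on the left contains $\{V^*\}$. It is closed upwards, and closed under meets by Theorem 5.1 or 5.2. By Lemma 3.2 it has a minimal element, which is then its least element. ∎

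We return to exact decompositions of $f\in\mathcal X$. Following [1], let

$$\mathcal M(f)=\{A:\ f\in\mathcal F_A\}.$$

Apart from the trivial case, $A_f$ is the only candidate for an exact optimum.

**Theorem 5.4** *Suppose $\mathcal M(f)$ contains an antichain other than $\{V^*\}$. Then $A_f$ is the greatest lower bound of $\mathcal M(f)$. Consequently, $\mathcal M(f)$ has a least element if and only if $f\in\mathcal F_{A_f}$.*

*Proof.* By Corollary 5.3, $A_f$ is a lower bound. Given $\xi\notin\operatorname{supp}A_f$, it suffices to find a member of $\mathcal M(f)$ whose support omits $\xi$.

Take $A\in\mathcal M(f)$ with $A\neq\{V^*\}$, and take $s$ with $f\in\mathcal F^s_{A_f}$. Apply Theorem 4.3 with a list that carries $A$, and carries $A_f$ with multiplicity $s+1$. Consider a nonzero term $f_L$. Since $(A_f)_L$ is nonempty, $\xi\notin L^\perp$. Since $A_L$ is nonempty, $L\ne0$.

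If $\dim L=1$, then $A_L=\{L^\perp\}$, so $f_L\in\mathcal F_{L^\perp}$.

If $\dim L\ge2$, the forms $\ell\notin L^\perp+\mathbb R\xi$ make up a nonempty open subset of $V^*$, so their powers span all polynomials. Hence $f_L$ is a finite sum of functions from the spaces $\mathcal F_{L^\perp+\mathbb R\ell}$ with such $\ell$. None of the subspaces $L^\perp+\mathbb R\ell$ contains $\xi$.

The maximal subspaces among those obtained, together with the zero subspace if there are none, form the required antichain. ∎

The next condition makes the polynomial coefficients removable.

**Definition 5.5** *A function $f\in\mathcal X$ is $k$-tame if, for every test function $\varphi$, all derivatives of order $k$ of $f*\varphi$ are $o(|x|)$ as $|x|\to\infty$.*

Replacing $\varphi$ by its derivatives gives the same bound in all higher orders. A locally Lipschitz function with gradient $o(|x|)$ is 1-tame. This covers the logarithm of any finite product of Laplace, logistic or Student factors in linear forms. A $C^2$ function with bounded Hessian is 2-tame. The condition concerns $f$ alone and puts no growth restriction on its summands.

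**Theorem 5.6** *If $f$ is $k$-tame and $f\in\mathcal F_C^\infty$, then $f\in\mathcal F_C+\mathcal P_k$. In particular, every $k$-tame function in $\mathcal F_A\cap\mathcal F_B$ lies in $\mathcal F_{A\wedge B}+\mathcal P_k$.*

*Proof.* We may assume $C\ne\{V^*\}$. We first show that

$$Qf=0\quad\text{for every homogeneous }Q\in I_0(C)\text{ of degree greater than }k.\tag{5}$$

Let $f\in\mathcal F_C^d$, and let $h=f*\varphi$ for a test function $\varphi$. Then $h=\sum_{U\in C}h_U$, where $h_U$ is smooth and is a polynomial of degree at most $d$ on each coset of $U^\perp$. Choose a test function $\psi_U$ on $U^\perp$ with integral one and vanishing moments of orders $1,\dots,d$. For $\theta>0$ put

$$T_Ug(x)=\int_{U^\perp}g(x+\theta z)\,\psi_U(z)\,dz .$$

These operators commute with one another and with derivatives, and $T_Uh_U=h_U$. Hence $\prod_{U\in C}(1-T_U)h=0$. So $Qh$ is a signed sum of the terms $T_{U_1}\cdots T_{U_j}Qh$, taken over the nonempty subsets of $C$.

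In such a term, write $Q=\sum_i\partial_{v_i}Q_i$ with $v_i\in U_1^\perp$ and $Q_i$ homogeneous of degree at least $k$. Integration by parts gives

$$T_{U_1}\partial_{v_i}g(x)=-\frac1\theta\int_{U_1^\perp}g(x+\theta z)\,\partial_{v_i}\psi_{U_1}(z)\,dz .$$

Therefore, with $c$ independent of $\theta$,

$$|T_{U_1}\cdots T_{U_j}Qh(x)|\le\frac c\theta\,\max_i\ \sup_{|y-x|\le c\theta}|Q_ih(y)| .$$

By tameness the right side tends to zero as $\theta\to\infty$. Thus $Qh=0$ for every $\varphi$, which proves (5).

For any $Q\in I_0(C)$, it follows from (5) that all derivatives of $Qf$ of order $k+1$ vanish. So $Qf$ is a polynomial. The linear functional $Q\mapsto(Qf)(0)$ on $I_0(C)$ vanishes in degrees above $k$. Extending it to $R$ degree by degree, we obtain $q\in\mathcal P_k$ with $(Qq)(0)=(Qf)(0)$ for all $Q\in I_0(C)$.

Since $I_0(C)$ is an ideal, each $Q(f-q)$ with $Q\in I_0(C)$ is a polynomial whose derivatives of all orders vanish at the origin. Hence $I_0(C)$ kills $f-q$, and Corollary 4.4 gives $f-q\in\mathcal F_C$. The last assertion follows from Theorem 5.1. ∎

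For a density, integrability removes the remainder when $k=1$. We obtain Lin's theorem and its corollary over all subspace antichains.

**Corollary 5.7** *Let $p=e^f$ be a probability density on $\mathbb R^n$, with $f\in\mathcal X$.*

*(i) Suppose $f$ is 1-tame. If $f\in\mathcal F_A$ and $f\in\mathcal F_B$, then $f\in\mathcal F_{A\wedge B}$. Moreover*

$$\mathcal M(f)=\{A:\ A\ge A_f\},$$

*so $A_f$ is the unique finest antichain over which $p$ factors.*

*(ii) Suppose $f$ is 2-tame. Then $f\in\mathcal F_A+\mathcal P_2$ if and only if $A\ge A_f$. So $A_f$ is the finest antichain over which $p$ factors up to the exponential of a quadratic polynomial.*

*Proof.* Part (ii) follows from Theorem 5.6 and Corollary 5.3, since $\mathcal F_A+\mathcal P_2\subseteq\mathcal F_A^\infty$.

For (i), Theorem 5.6 gives $f=g+q$ with $g\in\mathcal F_{A_f}$ and $q$ affine. Suppose the members of $A_f$ did not span $V^*$. Then $g$ would be constant along some direction, and $f$ would be affine along it. By Fubini's theorem $e^f$ would not be integrable. So the members span $V^*$, which gives $q\in\mathcal F_{A_f}$ and $f\in\mathcal F_{A_f}$. The formula for $\mathcal M(f)$ follows from Corollary 5.3, and a set of this form is closed under meets. ∎

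## 6. OBLIQUE EXAMPLES

**Example 6.1 (The degree bounds for two frames are attained.)** Let $a,b\ge1$ and $n=a+b$. Take two frames such that any $n$ of their $2n$ vectors are linearly independent. Let $A$ consist of all $a$-dimensional coordinate subspaces of the first frame, and $B$ of all $b$-dimensional coordinate subspaces of the second. Then $A\wedge B$ consists of the zero subspace, and Theorem 5.1 gives

$$\mathcal F_A\cap\mathcal F_B\subseteq\mathcal P_n .$$

For $a=b=1$ this is the Gaussian characterization in section six of [1].

We show that degree $n$ occurs. The number of monomials of degree $n$ that involve exactly $j$ of the $n$ variables is $t_j=\binom nj\binom{n-1}{j-1}$. Among homogeneous polynomials of degree $n$, those in $\Pi_B$ have dimension $t_1+\dots+t_b$, and those in $\Pi_A$ have codimension $t_{a+1}+\dots+t_n$. By Pascal's rule, the first number exceeds the second by

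$$\sum_{i=0}^{b-1}(t_{i+1}-t_{n-i})=\sum_{i=0}^{b-1}\binom{n-1}{i}\left[\binom{n-1}{i+1}-\binom{n-1}{i-1}\right]=\binom{n-1}{b-1}\binom{n-1}{b}>0 .$$

So $\mathcal F_A\cap\mathcal F_B$ contains a polynomial of degree exactly $n$. Here $\nu(A,B)\le n$ and $w(A)+w(B)\le n$, so both bounds equal $n$ and are attained.

**Example 6.2 (The bound $|A|+|B|-2$ is attained.)** In the plane, let $A$ and $B$ be disjoint sets of $l$ and $m$ lines. The homogeneous polynomials of degree $l+m-2$ form a space of dimension $l+m-1$. By the Vandermonde determinant, the powers of the lines of $A$ and of $B$ span subspaces of dimensions $l$ and $m$. These subspaces share a nonzero element, while $A\wedge B$ consists of the zero subspace.

**Example 6.3 (A density with no exact optimum.)** Put $\eta(t)=\sqrt{1+t^2}$ and

$$f(x,y,z)=y\sin x-\eta(x)-2\eta(y)-\eta(z).$$

Since $f\le-|x|-|y|-|z|$, a constant multiple of $e^f$ is a smooth positive density. Consider the frame antichains

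$$A=\{\langle x,y\rangle,\langle z\rangle\},\qquad B=\{\langle x,y+z\rangle,\langle x,y-z\rangle,\langle y,z\rangle\},$$

the second in the coordinates $x,\ y+z,\ y-z$. Clearly $f\in\mathcal F_A$. Also $f\in\mathcal F_B$, because

$$2y\sin x=(y+z)\sin x+(y-z)\sin x .$$

The meet is $\{\langle x\rangle,\langle y\rangle,\langle z\rangle\}$. But $\partial_x\partial_yf=\cos x$, so $f$ is not in $\mathcal F_{A\wedge B}$, even after a polynomial is subtracted. Hence $\mathcal M(f)$ has no least element.

The function $f$ and all its derivatives grow at most linearly. So for no $k$ can $o(|x|)$ be replaced by $O(|x|)$ in Theorem 5.6, and the same is true in Corollary 5.7. The example also shows that the polynomial coefficients in Theorem 5.1 cannot be replaced by one additive polynomial.

**Example 6.4 (The optimum need not lie in a frame.)** Let $u=x+y+z$ and

$$f=-\eta(x)-\eta(y)-\eta(z)-\eta(u).$$

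Up to a constant, this is a log-density with bounded gradient, so $f\in\mathcal F_{A_f}$. Let $C=\{\langle x\rangle,\langle y\rangle,\langle z\rangle,\langle u\rangle\}$. Any three of these forms are the coordinates of a frame, and in that frame the fourth term of $f$ has a nonzero mixed derivative. So no line can be dropped, and $A_f=C$.

The set $\mathcal M(f)$ contains

$$\{\langle x,y\rangle,\langle z,u\rangle\}\qquad\text{and}\qquad\{\langle x,z\rangle,\langle y,u\rangle\}.$$

These are frame antichains, in the coordinates $x,\ x+y,\ z$ and $x,\ x+z,\ y$ respectively. Their meet is $C$, so the only member of $\mathcal M(f)$ below both is $C$. Four lines in dimension three do not form a frame antichain. Hence $f$ has no finest description among frame antichains.

## 7. DISCUSSION

The answer to Lin's question depends on what counts as a description. If the sources must form a basis, an optimum can fail to exist even for a smooth log-density with bounded gradient (Example 6.4). If arbitrary subspaces are admitted, an exact optimum exists for every positive density with 1-tame logarithm (Corollary 5.7), and it can fail once the gradient grows linearly (Example 6.3). If polynomial coefficients are admitted as well, every locally integrable function has an optimum (Corollary 5.3).

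The uniquely determined object is the antichain $A_f$. The factors themselves can still exchange functions of the linear forms that they share. When $A_f$ is a frame antichain, it also identifies sources. If the members containing $x_i$ intersect in $\langle x_i\rangle$, then $x_i$ is, up to scale, a coordinate of every frame in which $A_f$ is a frame antichain.

Two restrictions remain. The nullity bound and the exact results are proved for locally integrable functions, while for arbitrary functions we have Theorem 5.2 and Corollary 5.3. Also, the probabilistic statements pass through the logarithm, so densities that vanish on a set of positive measure are not covered.
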